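# Completeness of Stochastic Formulations for Subset Selection via Trajectory Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic formulation of subset selection minimizes the expected loss of a parameterized distribution over subsets. Mirror descent finds a stationary point of such a formulation for any bounded black-box loss, but a stationary point may be a poor solution. We determine how much stationarity can guarantee when the distribution is ours to choose. Our main result turns any algorithm that makes $Q$ noisy evaluations into a randomly seeded formulation of size polynomial in $Q/\varepsilon$. In expectation over the seed, its *worst* approximate stationary point is as good as the output of the algorithm, up to $O(\varepsilon)$. The objective is the expected loss plus $\varepsilon$ times a squared prediction error, and nothing is assumed about the structure of the loss or the initialization. The converse also holds, so these formulations and noise-tolerant algorithms have the same power up to polynomial factors. The squared term cannot be dropped: for objectives that are affine in the loss, matching an algorithm with $r$ adaptive rounds on $n$ elements requires size $n^{\Theta(r)}$ in the worst case. For monotone submodular maximization the expected value alone suffices, and we raise the guarantee at its stationary points from $1/2$ to $1-1/e-\varepsilon$.

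## 1 Introduction

This paper studies what stationarity can guarantee for the *Subset Selection Problem*

$$\min_{C\in\mathcal C^k}\ell(C). \tag{P}$$

Here $\mathcal C^k$ consists of the $k$-element subsets of $\{1,\dots,n\}$. The loss $\ell:\mathcal C\to[0,1]$ is a black box defined on a family $\mathcal C\supseteq\mathcal C^k$, which may equal $\mathcal C^k$.

Greenstein et al. (2025) approach (P) through problems of the form

$$\min_{w\in\mathcal X}\left\{f^D(w):=\mathbb E_{C\sim D_w}[\ell(C)]\right\}. \tag{1.1}$$

For two choices of $D_w$, weighted sampling without replacement and independent Bernoulli trials, they show that Stochastic Mirror Descent (SMD) reaches a stationary point at the rate $O(n^{2.5}/\sqrt T)$. They leave other distributions for future study.

Their theorem does not bound the loss at the stationary point, and for arbitrary losses no theorem can. The real question is comparative. Suppose that a class of losses can be optimized efficiently by some method. Is there a formulation in which stationarity alone gives the same guarantee?

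The answer is yes once (1.1) receives one small additional term:

$$\min_{w\in\mathcal X}\left\{F(w):=\mathbb E_{C\sim D_w}[\ell(C)]+\beta\,\mathbb E_{(C,j)\sim R_w}\left[(\ell(C)-b_j(w))^2\right]\right\}. \tag{P$_R$}$$

The *probe* distribution $R_w$ draws a subset together with a label $j$, and $b_j(w)$ is a prediction of its loss. None of $D_w$, $R_w$ and $b_j$ depends on $\ell$. Without the additional term the answer is no, even if any smooth regularizer independent of $\ell$ is allowed.

**Remark 1.1** (scope). Our formulation is built from the algorithm that it matches, and its size is a polynomial of high degree. The results describe the power of the stochastic approach. They do not yield a faster method than the algorithm we start from.

**Contribution.** Our results are the following.

- We prove that every noise-tolerant black-box algorithm is matched by all approximate stationary points of a polynomial-size formulation (P$_R$), and conversely (Theorems 5.2 and 7.2). The formulation can be sampled efficiently when the algorithm is efficient.
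- We determine the worst-case cost of an objective that is affine in the loss, such as (1.1). It is exponential in the number of adaptive rounds (Theorems 5.4 and 5.5).
- We give an unregularized formulation (1.1) whose stationary points are all $(1-1/e-\varepsilon)$-optimal for monotone submodular maximization (Theorem 5.3).

**Related Work.** Guarantees for stationary points have mostly been obtained one problem class at a time. For monotone submodular maximization, stationary points of the Bernoulli formulation are $1/2$-optimal, and this is tight (Hassani et al., 2017). Filmus and Ward (2014) and Zhang et al. (2022) reach $1-1/e$ by optimizing an auxiliary potential in place of the objective. Pedramfar and Aggarwal (2024) and Zhang et al. (2026) treat further classes and relaxations. Theorem 5.3 uses the potential of Zhang et al. (2022), but concerns the expected value itself.

The closest question is that of Caramanis et al. (2023), who ask for solution samplers with a benign policy-gradient landscape. They construct them for costs that are bilinear in known low-dimensional features, using entropy regularization and a mixture of two exponential families. Sampling from these families is intractable in general. We need no feature representation, and our samplers inherit the efficiency of the given algorithm.

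Abbe and Sandon (2020) and Abbe et al. (2021) show that gradient methods can simulate general learning algorithms. They follow one trajectory from a designed initialization, whereas we control every point of the domain. Adding a neuron can remove bad local minima (Liang et al., 2018), but the parameters may then diverge (Kawaguchi and Kaelbling, 2020). Our domain is a cube and all bounds are polynomial. For explicit inputs, convex encodings of computation follow from the P-completeness of linear programming (Dobkin et al., 1979). A black-box loss has exponentially many entries, and our difficulty is that the parameters determine which entries are read.

Several ingredients have earlier sources. Shifting a trajectory and appending one input is the standard stability argument of model predictive control (Mayne et al., 2000), and resembles the slithering-snake move of Wall and Mandel (1975). Squared prediction errors appear in actor-critic methods (Mnih et al., 2016), which usually do not differentiate that term through its sampling distribution as we do. Geometrically decaying rewards for successive answers occur in rational proofs (Azar and Micali, 2012; Guo et al., 2014). Our lower bound combines pointer chasing with the convexity that underlies scoring rules (Savage, 1971).

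## 2 Preliminaries

Unmarked norms are Euclidean, and all parameter domains are compact and convex.

**Definition 2.1** (stationarity gap). For a differentiable function $F$ on $\mathcal X$, let
$$\operatorname{Gap}_F(w)=\max_{v\in\mathcal X}\langle\nabla F(w),w-v\rangle .$$

The gap is nonnegative and vanishes exactly at stationary points. It is controlled by the Bregman stationarity measure (Zhang and He, 2018) used by Greenstein et al. For the Euclidean mirror map, that measure is $\Delta_\lambda(w)=\lambda^{-2}\|w-\hat w\|^2$, where $\hat w$ minimizes $F(v)+\|v-w\|^2/(2\lambda)$ over $v\in\mathcal X$.

**Lemma 2.1** (comparison of measures). *Let $\Lambda\ge1$. Suppose that $\mathcal X$ has diameter at most $\Lambda$, that $\nabla F$ is $\Lambda$-Lipschitz, and that $\|\nabla F\|\le4\Lambda$. Then $\operatorname{Gap}_F(w)\le4\Lambda\sqrt{\Delta_{1/(2\Lambda)}(w)}$.*

A *noisy evaluation* of $C$ returns an independent bit with mean $\ell(C)$. By averaging, noisy evaluations can serve any algorithm that needs loss values only to inverse-polynomial accuracy. Fixing all the randomness in such an algorithm gives the following object.

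**Definition 2.2** (test algorithm). An algorithm $\mathcal A$ with $Q$ tests is a complete binary tree with internal levels $1,\dots,Q$. Each internal node $v$ carries a subset $C_v$ and a threshold $\theta_v$. The run on $\ell$ moves right at $v$ if $\ell(C_v)>\theta_v$, and left otherwise. It returns the subset $\mathcal A(\ell)$ stored at the leaf that it reaches.

The algorithm has *margin* $\tau$ on $\ell$ if $|\ell(C_v)-\theta_v|\ge\tau$ at the $Q$ visited nodes. It has $r$ *rounds* if the levels split into $r$ consecutive blocks such that the test at each level depends only on the outcomes in earlier blocks.

**Definition 2.3** (formulations). A formulation consists of a domain $\mathcal X\subseteq[0,1]^d$, distributions $D_w$ on $\mathcal C$, an objective $F=F_\ell$, and a *size* $\Lambda\ge d$ such that $\nabla F$ is $\Lambda$-Lipschitz for every loss. We consider two kinds, whose ingredients are independent of $\ell$.

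1. In a *predictive* formulation, $F$ is as in (P$_R$), with $\beta\in[0,1]$, $b_j(w)\in[0,1]$ and $\|\nabla b_j\|\le\Lambda$. The probabilities of $D_w$ and $R_w$ are differentiable, with zero gradient wherever they vanish. The scores $\nabla\log D_w$ and $\nabla\log R_w$ have second moment at most $\Lambda^2$.
2. In an *affine* formulation, $F(w)=a_0(w)+\sum_Ca_C(w)\ell(C)$, where $\sum_C|a_C(w)|\le\Lambda$ and $\sum_C\|\nabla a_C(w)\|\le\Lambda$.

The *value* of a formulation is the expected loss at its worst approximate stationary point:
$$\operatorname{val}(\ell)=\sup\{f^D(w):\operatorname{Gap}_F(w)\le1/\Lambda\}.$$

The truncated problems of Greenstein et al. are affine formulations, by their Lemmas 7.1 and 7.2. So are versions with a smooth regularizer, or with a surrogate objective that is linear in $\ell$.

Finally, a $C^2$ function is *$L$-tame* if its first and second directional derivatives along every $\xi$ with $\|\xi\|_\infty\le1$ are at most $L$ in absolute value.

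## 3 Algorithm

We optimize (P$_R$) by Euclidean SMD. Apart from the gradient estimator, which is given in Section 6, this is the method of Greenstein et al.

**Algorithm 1: SMD for a predictive formulation**

**Input:** a predictive formulation, any $w_1\in\mathcal X$, and $T$.

1. For $t=1,\dots,T$:
   - sample $C\sim D_{w_t}$ and $(C',j)\sim R_{w_t}$;
   - compute the estimator $\tilde\nabla_t$ from three noisy evaluations;
   - let $w_{t+1}$ be the projection of $w_t-T^{-1/2}\tilde\nabla_t$ onto $\mathcal X$.
2. Draw $t^*$ uniformly from $\{1,\dots,T\}$ and return $\hat C\sim D_{w_{t^*}}$.

**Theorem 3.1** (completeness (informal)). *Any guarantee on the expected loss that is attainable with polynomially many noisy evaluations is attained, up to $\varepsilon$, at all approximate stationary points of a randomly seeded predictive formulation of polynomial size. Algorithm 1 attains it from every initial point in polynomially many steps.*

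The precise statement is in Section 7.

## 4 Probability Distributions over Subsets

Fix an algorithm $\mathcal A$ with $Q$ tests and a number $\tau\in(0,1]$. Our distributions combine two constructions.

**Soft execution.** Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. A vector $x\in[0,1]^Q$ of guessed loss values defines a random walk from the root. At a node $v$ of level $j$, the walk moves right with probability $\chi((x_j-\theta_v)/\tau)$, moves left with probability $\chi((\theta_v-x_j)/\tau)$, and otherwise stops. The walk never evaluates $\ell$.

Let $D_x^{\mathcal A}$ be the law of the subset at the leaf reached, where a fixed leaf is used if the walk stops early. To define $R_x^{\mathcal A}$, draw $J$ uniformly from $\{1,\dots,Q\}$ and walk until level $J$ is reached or the walk stops. If the last node is $v$, at level $j$, return $(C_v,j)$. Set
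$$\operatorname{out}(x)=\mathbb E_{C\sim D_x^{\mathcal A}}[\ell(C)],\qquad \operatorname{err}(x,y)=\mathbb E_{(C,j)\sim R_x^{\mathcal A}}[(\ell(C)-y_j)^2].$$

**Lemma 4.1** (soft execution). *There is an absolute constant $c_0\ge1$ such that the following hold for $L=c_0Q^2/\tau^2$ and all $x,y\in[0,1]^Q$.*

1. *The functions $\operatorname{out}$ and $\operatorname{err}$ are $L$-tame.*
2. *There is $u\in[0,1]^Q$ with $\langle\nabla_y\operatorname{err}(x,y),u-y\rangle=-2\operatorname{err}(x,y)$.*
3. *Suppose that $\mathcal A$ has margin $\tau$ on $\ell$, and let $\ell_1^*,\dots,\ell_Q^*$ be the losses that it tests. If $|x_i-\ell_i^*|\le\tau/2$ for all $i<j$, then the walk surely follows the true run to level $j$, and $(y_j-\ell_j^*)^2\le Q\operatorname{err}(x,y)$. If this holds for all $i\le Q$, then $\operatorname{out}(x)=\ell(\mathcal A(\ell))$.*

**Trajectory mixtures.** Let $Z$ and $U$ be compact convex sets of states and inputs, and let $0<\gamma\le\delta<1$. Let $\Gamma:Z\times U\to Z$ be affine, with $\|\Gamma(z,u)-z\|_\infty\le\delta$. Put $M=\lceil\gamma^{-1}\ln\gamma^{-1}\rceil$.

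A parameter $w=(z_0,u_1,\dots,u_M)\in Z\times U^M$ determines states $z_i=\Gamma(z_{i-1},u_i)$. We give them the weights
$$\pi_0=(1-\gamma)^M,\qquad \pi_i=\gamma(1-\gamma)^{M-i}\quad(1\le i\le M),$$
which sum to one.

**Lemma 4.2** (shift lemma). *Let $h$ be $L$-tame on $Z$, let $\Phi$ be differentiable on $Z$, and let $\alpha\in\mathbb R$. Suppose that for every $z\in Z$ there is $u\in U$ with*
$$\langle\nabla\Phi(z),\Gamma(z,u)-z\rangle\le\gamma(\alpha-h(z)). \tag{4.1}$$
*Set $H(w)=\sum_{i=0}^M\pi_ih(z_i)$ and $F(w)=H(w)+\Phi(z_M)$. Then for every $w$,*
$$H(w)\le\alpha+\frac{3L\delta^2}{\gamma}+\frac{\operatorname{Gap}_F(w)}{\gamma}.$$

The descent direction deletes the oldest state and appends a new one. This can be a long move in parameter space. However, each state moves by at most $\delta$, so the gradient predicts the effect of the move accurately.

**The formulation of $\mathcal A$.** We nest two trajectories. The inner one has states $(x,y)\in[0,1]^{2Q}$, inputs $u\in[0,1]^Q$, and transition
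$$\Gamma((x,y),u)=\big((1-\eta)x+\eta y,\ (1-\delta)y+\delta u\big),\qquad \eta\le\delta. \tag{4.2}$$
The predictions $y$ respond quickly to the input. The guesses $x$, which decide what is probed, follow them slowly.

Let $\mathcal S$ be the cube of inner parameters. For $s\in\mathcal S$ with states $(x_i,y_i)$, put $\bar x(s)=x_M$ and
$$\Psi(s)=\frac1{1+\nu}\left(\sum_{i=0}^M\pi_i\operatorname{err}(x_i,y_i)+\nu\operatorname{err}(x_M,y_M)\right),\qquad\nu=\frac{\gamma}{2\delta}. \tag{4.3}$$
This is the mean squared error of a probe. The probe picks $i$ with the displayed weights, draws $(C,j)\sim R_{x_i}^{\mathcal A}$, uses the label $(i,j)$, and predicts $y_{i,j}$.

The outer trajectory has states and inputs in $\mathcal S$, transition $(s,u)\mapsto(1-\delta')s+\delta'u$, and its own $\gamma'$, $M'$ and $\pi'$. For an outer parameter $w$ with states $s_0,\dots,s_{M'}$, define
$$D_w=\sum_{i=0}^{M'}\pi_i'D^{\mathcal A}_{\bar x(s_i)},\qquad F(w)=f^D(w)+\beta\Psi(s_{M'}). \tag{4.4}$$
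This is an instance of (P$_R$) over a cube. The distribution $D_w$ is supported on possible outputs of $\mathcal A$, so it respects an exact cardinality constraint whenever $\mathcal A$ does.

## 5 Relations between the Stochastic Formulations and Black-Box Algorithms

This section compares stationary points with the outputs of algorithms. Proofs are in Appendix C.

The first result starts from a potential whose stationary points can be *decoded* into good solutions. It produces an objective whose stationary points are good themselves, and in which the potential has an arbitrarily small weight.

**Theorem 5.1** (absorbing a potential). *Let $Z\subseteq[0,1]^p$, $L\ge1$ and $\kappa,\beta,\varepsilon\in(0,1]$. Let $h$ be $L$-tame and $\Psi$ differentiable, with*
$$h(z)\le\alpha+\operatorname{Gap}_\Psi(z)/\kappa\qquad\text{for all }z\in Z. \tag{5.1}$$
*Form the trajectory with $U=Z$, $\Gamma(z,u)=(1-\delta)z+\delta u$, $\delta=\varepsilon\beta\kappa/(3L)$ and $\gamma=\beta\kappa\delta$. Then $H=\sum_i\pi_ih(z_i)$ and $F=H+\beta\Psi(z_M)$ satisfy*
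$$H(w)\le\alpha+\varepsilon+\operatorname{Gap}_F(w)/\gamma\qquad\text{for all }w.$$

The inner trajectory supplies such a potential for every algorithm.

**Lemma 5.1** (stationarity forces a correct run). *The rates in (4.2) and (4.3), and a number $\kappa\in(0,1]$, can be chosen from $Q$ and $\tau$ alone so that $M$ and $1/\kappa$ are polynomial in $Q/\tau$ and the following holds. If $\mathcal A$ has margin $\tau$ on $\ell$ and $\operatorname{Gap}_\Psi(s)\le\kappa$, then $\operatorname{out}(\bar x(s))=\ell(\mathcal A(\ell))$.*

Together these give our main result.

**Theorem 5.2** (completeness). *Let $\mathcal A$ have $Q$ tests, and let $\tau,\varepsilon\in(0,1]$. There is a predictive formulation over a cube, with $\beta=\varepsilon$ and size $\Lambda=\operatorname{poly}(Q/(\tau\varepsilon))$, such that for every loss on which $\mathcal A$ has margin $\tau$,*
$$f^D(w)\le\ell(\mathcal A(\ell))+\varepsilon+\varepsilon\Lambda\operatorname{Gap}_F(w)\qquad\text{for all }w\in\mathcal X.$$
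*In particular, $\operatorname{val}(\ell)\le\ell(\mathcal A(\ell))+2\varepsilon$.*

When the potential in Theorem 5.1 is itself an expected loss, no prediction term is needed. The next theorem uses the loss $\ell=-g$ on all subsets, without normalization.

**Theorem 5.3** (submodular objectives). *Let $1\le k\le n$, $\varepsilon\in(0,1)$ and $\gamma=\varepsilon^5/(3n^2)$. There is a family $D_w$, parameterized by a polytope of dimension $O(n\gamma^{-1}\ln\gamma^{-1})$, whose members are mixtures of Bernoulli product distributions, each of expected cardinality at most $k$. For every nonnegative monotone submodular $g$ and every $w$,*
$$\mathbb E_{C\sim D_w}[g(C)]\ge(1-1/e-3\varepsilon)\max_{C\in\mathcal C^k}g(C)-\operatorname{Gap}_{f^D}(w)/\gamma .$$

For general algorithms, affine objectives pay for every round of adaptivity.

**Theorem 5.4** (affine upper bound). *Let $\mathcal A$ have $Q$ tests and $r$ rounds, and let $\tau,\varepsilon\in(0,1/2]$. There is an affine formulation of size $(Q/(\tau\varepsilon))^{O(r)}$ with $\operatorname{val}(\ell)\le\ell(\mathcal A(\ell))+2\varepsilon$ for every loss on which $\mathcal A$ has margin $\tau$.*

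**Theorem 5.5** (affine lower bound). *Let $r\ge1$, $\tau\in(0,1/8]$ and $m=\lceil\log_2(4r(4\tau)^{-2r})\rceil$, and assume that $|\mathcal C^k|\ge(rm+1)2^m$. There is a finite family of losses with the following properties.*

1. *One algorithm with $r$ rounds and $rm$ tests has margin $\tau$ on every member, and returns a subset in $\mathcal C^k$ of loss $0$.*
2. *Every affine formulation with $18\Lambda^9<(4\tau)^{-r}$ has $\operatorname{val}(\ell)\ge1/4$ on more than half of the members.*

**Remark 5.1** (the exponent). Take $k=\lfloor n/2\rfloor$ with $n$ large. For $\tau=1/n$, $r\le n/(4\log_2n)$ and polynomially many tests, Theorems 5.4 and 5.5 show that the worst-case size is $n^{\Theta(r)}$. For $\tau=1/8$ and $r=\lfloor n/3\rfloor$, the family is solved by $O(n^2)$ tests and has a predictive formulation of polynomial size, while affine formulations need size $2^{\Omega(n)}$. Since failure occurs on most of the family, drawing the formulation at random does not help.

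**Remark 5.2** (one round). An unweighted graph can be recovered in one round from the cut values of singletons and pairs. We can therefore apply Theorem 5.4 to the derandomized algorithm of Goemans and Williamson (1995); see Mahajan and Ramesh (1999). This gives an efficiently samplable affine formulation of Max-Cut in which every stationary point has expected cut at least $0.878\,\mathrm{OPT}-o(1)$.

## 6 The Unbiased Stochastic Gradient

We use the score-function estimator of Williams (1992). Two independent evaluations remove the bias from the squared term.

**Definition 6.1** (stochastic gradient). Draw $C\sim D_w$ and $(C',j)\sim R_w$. Let $X$ be a noisy evaluation of $C$, and let $X_1,X_2$ be noisy evaluations of $C'$. With $b=b_j(w)$, set
$$\tilde\nabla=X\,\nabla\log D_w(C)+\beta(X_1-b)(X_2-b)\nabla\log R_w(C',j)-2\beta(X_1-b)\nabla b_j(w).$$

**Lemma 6.1** (estimator properties). *In a predictive formulation of size $\Lambda$, we have $\mathbb E[\tilde\nabla]=\nabla F(w)$ and $\mathbb E\|\tilde\nabla\|^2\le16\Lambda^2$.*

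**Remark 6.1** (computation). For fixed $x$, the nodes that the soft execution can reach lie on one path. The probabilities and scores in (4.4) can thus be computed explicitly, by running $\mathcal A$ once per component with the guesses as answers. If $\mathcal A$ runs in polynomial time, then so does each step of Algorithm 1.

## 7 Convergence Results

The following bound holds for every loss and every initial point.

**Theorem 7.1** (rate result). *On a predictive formulation of size $\Lambda$, Algorithm 1 uses $3T$ noisy evaluations and satisfies*
$$\mathbb E[\ell(\hat C)]\le\operatorname{val}(\ell)+\frac{576\Lambda^7}{\sqrt T}.$$

We can now state the equivalence between algorithms and landscapes. It holds loss by loss, so it applies to every class of losses and every target guarantee.

**Theorem 7.2** (equivalence). *Let $\varepsilon\in(0,1]$.*

1. *Let a randomized algorithm make $Q$ noisy evaluations and return $C_{\rm alg}$. There is a random predictive formulation of size $\operatorname{poly}(Q/\varepsilon)$, drawn independently of the loss, such that $\mathbb E[\operatorname{val}(\ell)]\le\mathbb E[\ell(C_{\rm alg})]+3\varepsilon$ for every $\ell$.*
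2. *For every random predictive formulation of size $\Lambda$, Algorithm 1 with $\operatorname{poly}(\Lambda/\varepsilon)$ noisy evaluations satisfies $\mathbb E[\ell(\hat C)]\le\mathbb E[\operatorname{val}(\ell)]+\varepsilon$ for every $\ell$.*

## 8 Conclusions

With a suitable distribution and a small prediction term, stationarity can express every guarantee that a noise-tolerant black-box algorithm can achieve. Objectives that are affine in the loss capture constant-round algorithms, but can be exponentially weaker in general. It remains open whether the polynomial overhead can be made practical, and whether affine objectives suffice for every convex class of losses.

## A Proofs of Section 2

*Proof of Lemma 2.1.* Write $\Delta=\Delta_{1/(2\Lambda)}(w)$, so that $\|w-\hat w\|=\sqrt\Delta/(2\Lambda)$. For $v\in\mathcal X$, the optimality of $\hat w$ gives
$$\langle\nabla F(\hat w),\hat w-v\rangle\le2\Lambda\langle w-\hat w,\hat w-v\rangle\le\Lambda\sqrt\Delta .$$
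To obtain $\langle\nabla F(w),w-v\rangle$, we add $\langle\nabla F(w)-\nabla F(\hat w),\hat w-v\rangle\le\Lambda\sqrt\Delta/2$ and $\langle\nabla F(w),w-\hat w\rangle\le2\sqrt\Delta$. The total is at most $4\Lambda\sqrt\Delta$. $\square$

## B Proofs of Section 4

Let $p_x(\omega)$ be the probability of a run $\omega$ of the soft execution, possibly truncated at a fixed level. It is defined for all $x\in\mathbb R^Q$.

**Lemma B.1.** *For $\|\xi\|_\infty\le1$, the following hold with absolute implied constants:*
$$\sum_\omega\|\nabla p_x(\omega)\|_1=O\!\left(\frac Q\tau\right),\qquad\sum_\omega|\partial_\xi^2p_x(\omega)|=O\!\left(\frac{Q^2}{\tau^2}\right),\qquad\mathbb E\|\nabla\log p_x(\omega)\|^2=O\!\left(\frac Q{\tau^2}\right).$$
*Moreover, $\nabla p_x(\omega)=0$ whenever $p_x(\omega)=0$.*

*Proof.* Treat stopping as an absorbing state. Then $p_x$ is a product of at most $Q$ transition kernels, and the $j$th depends only on $x_j$. Each row has at most three entries, with first derivatives $O(1/\tau)$ and second derivatives $O(1/\tau^2)$. Apply the product rule and sum over the steps from last to first. A kernel that is not differentiated contributes a factor $1$, which gives the first two bounds.

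Every nonnegative $C^2$ function $q$ on $\mathbb R$ satisfies $(q')^2\le2q\sup|q''|$. Applied to the kernel entries, this shows that each coordinate of the score has second moment $O(1/\tau^2)$. The last claim holds because a zero of $x\mapsto p_x(\omega)$ is a minimum on $\mathbb R^Q$. $\square$

*Proof of Lemma 4.1.*

1. Suppose that each $\varphi_\omega$ takes values in $[0,1]$ and is $2$-tame. By Lemma B.1 and the product rule,
$$(x,y)\mapsto\sum_\omega p_x(\omega)\varphi_\omega(y)\quad\text{is }L\text{-tame} \tag{B.1}$$
for a suitable $c_0$. Both $\operatorname{out}$ and $\operatorname{err}$ are averages of such functions.

2. At each node, at most one child has positive probability. So at most one node $v_j$ of level $j$ can be reached. Put $u_j=\ell(C_{v_j})$ if this node exists, and $u_j=0$ otherwise. For the given $x$ we have $\operatorname{err}(x,y)=\sum_jr_j(y_j-u_j)^2$, where $r_j$ is the probability of the label $j$. Differentiating in $y$ gives the identity.

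3. At the true node of level $i<j$, the guess $x_i$ is on the same side of the threshold as $\ell_i^*$, at distance at least $\tau/2$. The walk therefore takes the true branch with probability one. The event $J=j$ then contributes $(y_j-\ell_j^*)^2/Q$ to $\operatorname{err}(x,y)$. If all $Q$ guesses are accurate, the walk reaches the true leaf. $\square$

*Proof of Lemma 4.2.* Choose $u$ as in (4.1) for the state $z_M$, and put $z_{M+1}=\Gamma(z_M,u)$. The parameter
$$w'=(z_1,u_2,\dots,u_M,u)$$
is feasible, and its states are $z_1,\dots,z_{M+1}$. Each state is an affine function of the parameter. Hence the derivative of the $i$th state in the direction $w'-w$ is exactly $z_{i+1}-z_i$. By Taylor's theorem,
$$\langle\nabla H(w),w'-w\rangle=\sum_{i=0}^M\pi_i\langle\nabla h(z_i),z_{i+1}-z_i\rangle\le H(w')-H(w)+\frac{L\delta^2}2. \tag{B.2}$$

The weights satisfy $\pi_M=\gamma$, $(1-\gamma)\pi_1=\gamma\pi_0$, and $\pi_{i-1}=(1-\gamma)\pi_i$ for $2\le i\le M$. Consequently,
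$$H(w')=(1-\gamma)H(w)+\gamma h(z_{M+1})+(1-\gamma)\pi_0\big(h(z_1)-h(z_0)\big).$$
Consecutive values of $h$ differ by at most $L\delta$, and $\pi_0\le e^{-\gamma M}\le\gamma$. Therefore
$$H(w')-H(w)\le\gamma\big(h(z_M)-H(w)\big)+2\gamma L\delta. \tag{B.3}$$

By (4.1), the derivative of $\Phi(z_M)$ in the direction $w'-w$ is at most $\gamma(\alpha-h(z_M))$. Adding this to (B.2) and (B.3) cancels $h(z_M)$ and gives
$$-\operatorname{Gap}_F(w)\le\langle\nabla F(w),w'-w\rangle\le\gamma(\alpha-H(w))+2\gamma L\delta+\frac{L\delta^2}2 .$$
Divide by $\gamma$ and use $\gamma\le\delta$. $\square$

## C Proofs of Section 5

*Proof of Theorem 5.1.* Given $z$, let $u$ attain the maximum in $\operatorname{Gap}_\Psi(z)$. For $\Phi=\beta\Psi$, (5.1) gives
$$\langle\nabla\Phi(z),\Gamma(z,u)-z\rangle=-\beta\delta\operatorname{Gap}_\Psi(z)\le\gamma(\alpha-h(z)).$$
Lemma 4.2 applies, and $3L\delta^2/\gamma=\varepsilon$. $\square$

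*Proof of Lemma 5.1.* With $L$ from Lemma 4.1, set
$$c=\lceil\ln(4/\tau)\rceil,\qquad\sigma=\frac{\tau^2}{64c^2Q^3},\qquad B=\left\lceil\frac{24cQL}{\sigma}\right\rceil,\qquad W=cQB^3,$$
$$\delta=B^{-2},\qquad\eta=B^{-3},\qquad\gamma=\frac1{2W},\qquad\kappa=\frac{\gamma\sigma}4 .$$
Then $\gamma\le\eta\le\delta<1$, and $M$ and $1/\kappa$ are polynomial in $Q/\tau$.

*Step 1: the recorded predictions are accurate on average.* Take $h=\operatorname{err}$ and $\Phi=\nu\operatorname{err}$. At a state $z=(x,y)$, use the input $u$ from part 2 of Lemma 4.1. The vector $x$ moves by at most $\eta$ in each coordinate, so
$$\langle\nabla\Phi(z),\Gamma(z,u)-z\rangle\le\nu\big(L\eta-2\delta\operatorname{err}(z)\big)=\gamma\left(\frac{L\eta}{2\delta}-\operatorname{err}(z)\right).$$
The objective in Lemma 4.2 is $(1+\nu)\Psi$, whose gap at $s$ is at most $2\kappa$. Writing $E_i=\operatorname{err}(x_i,y_i)$, we obtain
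$$\sum_{i=0}^M\pi_iE_i\le\frac L{2B}+\frac{6cQL}{B}+\frac\sigma2\le\sigma .$$
We have $M>W$, and $\pi_i\ge\gamma(1-\gamma W)=1/(4W)$ for $i\ge M-W$. By the Cauchy–Schwarz inequality,
$$\sum_{i=M-W}^{M-1}\sqrt{E_i}\le2W\sqrt\sigma. \tag{C.1}$$

*Step 2: the guesses become correct one level at a time.* Put $i_j=M-W+jcB^3$ for $0\le j\le Q$, so that $i_Q=M$. We prove by induction on $j\ge1$ that
$$|x_{i,j}-\ell_j^*|\le\tau/2\qquad\text{for }i_j\le i\le M. \tag{C.2}$$
Assume this for all earlier levels. By part 3 of Lemma 4.1, $|y_{t,j}-\ell_j^*|\le\sqrt{QE_t}$ for $i_{j-1}\le t\le M$. For $i\ge i_j$, unroll (4.2) back to time $i_{j-1}$ and apply (C.1):
$$|x_{i,j}-\ell_j^*|\le(1-\eta)^{cB^3}+\eta\sum_{t=i_{j-1}}^{i-1}\sqrt{QE_t}\le e^{-c}+2cQ^{3/2}\sqrt\sigma\le\frac\tau2 .$$
This proves (C.2). At $i=M$ all guesses are accurate, and part 3 of Lemma 4.1 completes the proof. $\square$

*Proof of Theorem 5.2.* Let $h(s)=\operatorname{out}(\bar x(s))$ and $\alpha=\ell(\mathcal A(\ell))$. In both trajectories, each coordinate of each state is a fixed convex combination of parameter coordinates. The corresponding linear maps do not increase $\|\cdot\|_\infty$, so $h$ is $L$-tame.

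If $\operatorname{Gap}_\Psi(s)\le\kappa$, then $h(s)=\alpha$ by Lemma 5.1. Otherwise $h(s)\le1<\operatorname{Gap}_\Psi(s)/\kappa$. Thus (5.1) holds on $\mathcal S$. Theorem 5.1 with $\beta=\varepsilon$ now fixes the outer rates in (4.4), independently of $\ell$, and yields
$$f^D(w)\le\ell(\mathcal A(\ell))+\varepsilon+\operatorname{Gap}_F(w)/\gamma',\qquad\gamma'=\frac{\varepsilon^3\kappa^2}{3L}.$$

It remains to verify the requirements on the size.

- The dimension $d=(M'+1)(M+2)Q$ is polynomial in $Q/(\tau\varepsilon)$.
- For every loss, $F$ is $2L$-tame. Since $\|\xi\|_\infty\le\|\xi\|$, its gradient is $2L$-Lipschitz.
- Each prediction is a convex combination of coordinates of $w$. It lies in $[0,1]$ and its gradient has norm at most $1$.
- Both distributions first choose indices with fixed probabilities, and then perform a soft execution at a vector $x$ that is linear in $w$. This linear map has $Q$ rows of norm at most $1$. By Lemma B.1, the score of the whole experiment has second moment $O(Q^2/\tau^2)$. Merging outcomes cannot increase this quantity, by the Cauchy–Schwarz inequality. The same lemma gives zero gradient at outcomes of probability zero.

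Take $\Lambda$ to be the largest of these bounds and $1/(\varepsilon\gamma')$. $\square$

*Proof of Theorem 5.3.* Let $O$ maximize $g$ over $\mathcal C^k$. The claim is trivial if $g(O)=0$, and otherwise we may scale so that $g(O)=1$. Let $\phi_z$ be the Bernoulli product distribution with marginals $z$. Put
$$G(z)=\mathbb E_{C\sim\phi_z}[g(C)],\qquad Z=\Big\{z\in[0,1]^n:\sum_iz_i=k\Big\}.$$
All marginal gains of $g$ lie in $[0,1]$. The first and second partial derivatives of $G$ are therefore bounded by $1$ in absolute value, and $h=-G$ is $n^2$-tame.

We use a truncation of the potential of Zhang et al. (2022):
$$\Psi(z)=-\frac1c\int_\varepsilon^1\frac{e^{t-1}}tG(tz)\,dt,\qquad c=\int_\varepsilon^1\frac{e^{t-1}}t\,dt\le\frac1\varepsilon .$$
It is the expected loss of a mixture of the distributions $\phi_{tz}$. By monotonicity and submodularity,
$$\langle\nabla G(x),\mathbf 1_O\rangle\ge\mathbb E_{C\sim\phi_x}\sum_{i\in O}\big(g(C\cup\{i\})-g(C)\big)\ge1-G(x).$$
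Taking $v=\mathbf 1_O$ in the definition of the gap gives
$$c\operatorname{Gap}_\Psi(z)\ge\int_\varepsilon^1e^{t-1}\Big(1-G(tz)-\frac{d}{dt}G(tz)\Big)dt\ge1-e^{\varepsilon-1}-G(z).$$
Since $e^{\varepsilon-1}\le1/e+\varepsilon$, condition (5.1) holds with $\kappa=\varepsilon$ and $\alpha=-(1-1/e-\varepsilon)$.

Apply Theorem 5.1 with $\beta=\varepsilon$, which gives the stated $\gamma$. The function $F/(1+\varepsilon)$ is the expected loss $f^D$ of a mixture that does not depend on $g$. As $\Psi\le0$,
$$(1+\varepsilon)f^D(w)\le H(w)\le-(1-1/e-2\varepsilon)+(1+\varepsilon)\operatorname{Gap}_{f^D}(w)/\gamma .$$
The result follows from $(1-1/e-2\varepsilon)/(1+\varepsilon)\ge1-1/e-3\varepsilon$. $\square$

*Proof of Theorem 5.4.* Let $t(j)$ be the round that contains level $j$. For $y\in[0,1]^Q$, perform the soft execution with guesses $y$ through the first $t(j)-1$ rounds. If the walk has not stopped, these rounds determine the subset $C$ tested at level $j$. Define
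$$q_j(y)=\mathbb E\Big[\mathbf 1_{\{\text{not stopped}\}}\big((1-y_j)\ell(C)+y_j^2/2\big)\Big].$$
This function is affine in $\ell$ and is $L$-tame by (B.1). It depends only on $y_j$ and on the coordinates of earlier rounds. Set
$$\zeta=\frac{\tau^2}{8QL},\qquad\Psi=\sum_{j=1}^Q\zeta^{t(j)}q_j,\qquad\kappa=\frac{\zeta^r\tau^2}8 .$$

Suppose that $\operatorname{Gap}_\Psi(y)\le\kappa$. We show by induction on the rounds that $|y_j-\ell_j^*|\le\tau/2$ for all $j$. If this holds in all rounds before $t=t(j)$, the walk follows the true run through those rounds, so $\partial q_j/\partial y_j=y_j-\ell_j^*$. Consider the feasible direction that replaces $y_j$ by $\ell_j^*$. Besides $q_j$, it affects only terms of later rounds. Hence
$$-\kappa\le-\zeta^t(y_j-\ell_j^*)^2+QL\zeta^{t+1},$$
and $(y_j-\ell_j^*)^2\le\tau^2/4$, as required.

It follows that $\operatorname{out}(y)=\ell(\mathcal A(\ell))$ whenever $\operatorname{Gap}_\Psi(y)\le\kappa$. As in the proof of Theorem 5.2, condition (5.1) holds with $h=\operatorname{out}$. Theorem 5.1 with $\beta=\varepsilon$ gives an objective that is affine in $\ell$, with $D_w=\sum_i\pi_iD_{z_i}^{\mathcal A}$. Its dimension and $1/(\varepsilon\gamma)$ are $(Q/(\tau\varepsilon))^{O(r)}$. The other quantities in Definition 2.3 are polynomial in $Q/\tau$ by Lemma B.1. Let $\Lambda$ bound all of them. $\square$

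*Proof of Theorem 5.5.* Put $\mu=4\tau\le1/2$ and $\mathcal N=\{-1,1\}^m$.

*Step 1: the losses.* Choose distinct members of $\mathcal C^k$ as follows. There is a *cell* $C_{t,v,i}$ for all $1\le t\le r$, $v\in\mathcal N$ and $1\le i\le m$, and a *terminal* $E_v$ for each $v\in\mathcal N$.

A pointer table $P$ consists of maps $P_1,\dots,P_r:\mathcal N\to\mathcal N$. It defines a path by $v_1=(1,\dots,1)$ and $v_{t+1}=P_t(v_t)$. For $0\le t\le r$, let
$$\ell_t^P(C_{j,v,i})=\frac34+\frac{P_j(v)_i}4\cdot\begin{cases}\mu,&j\le t\text{ and }v=v_j,\\1,&\text{otherwise,}\end{cases}$$
and let $\ell_t^P=1$ on all other subsets. In words, the first $t$ pointers on the path are written faintly.

Our family consists of the losses $\ell^P$ obtained from $\ell_r^P$ by lowering the loss of $E_{v_{r+1}}$ to $0$. In round $t$, the algorithm compares the $m$ cells $C_{t,v_t,i}$ with $3/4$ and learns $v_{t+1}$. It has margin $\tau$ and returns $E_{v_{r+1}}$. This proves part 1.

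*Step 2: near-minimizers must detect the terminal.* Fix an affine formulation with $18\Lambda^9<\mu^{-r}$. Call $P$ *good* if $\operatorname{val}(\ell^P)<1/4$, and suppose for contradiction that at least half of the tables are good. Write $V(\ell)=\min_wF_\ell(w)$ and $\sigma=1/(9\Lambda^8)$. Define
$$\mathcal V(w)=\Big\{v\in\mathcal N:\ D_w(E_v)>\tfrac12\ \text{ or }\ \|\nabla a_{E_v}(w)\|>\tfrac1{2\Lambda^2}\Big\}.$$
Then $|\mathcal V(w)|\le1+2\Lambda^3\le3\Lambda^3$. We claim that
$$P\text{ good and }v_{r+1}\notin\mathcal V(w)\quad\Longrightarrow\quad F_{\ell_r^P}(w)\ge V(\ell_r^P)+\sigma. \tag{C.3}$$

Suppose that the conclusion fails, and let $G$ be the gap of $F_{\ell_r^P}$ at $w$. Move a fraction $\sqrt\sigma$ of the way toward a point attaining this gap. The diameter of $\mathcal X$ is at most $\Lambda$, so smoothness gives $-\sigma\le-\sqrt\sigma\,G+\sigma\Lambda^3/2$. Hence $G\le1/(2\Lambda)$.

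Passing to $\ell^P$ subtracts $a_{E_{v_{r+1}}}$ from the objective, which adds at most $1/(2\Lambda)$ to the gap. Thus $w$ has gap at most $1/\Lambda$ for $\ell^P$. But $D_w(E_{v_{r+1}})\le1/2$ and every other subset has loss at least $1/2$, so $f^D(w)\ge1/4$. This contradicts the goodness of $P$ and proves (C.3).

*Step 3: two perturbations.* Let $P$ be uniformly random and put $V_t=\mathbb E[V(\ell_t^P)]$. Fix $1\le t\le r$, choose a minimizer $w=w(P)$ of $F_{\ell_t^P}$, and define
$$I=\mathbb E\Big[\frac14\sum_{i=1}^ma_{C_{t,v_t,i}}(w)\,P_t(v_t)_i\Big].$$
The loss $\ell_{t-1}^P$ differs from $\ell_t^P$ only in the strength of the $t$th pointer on the path. Evaluating its objective at $w$ gives
$$V_{t-1}\le V_t+(1-\mu)I. \tag{C.4}$$

Next obtain $P'$ from $P$ by resampling $P_t(v_t)$, and let $(v_j')$ be its path. Since $v_t$ depends only on earlier maps, $P'$ is also uniform. Put
$$p=\max_v\mathbb P(v'_{r+1}=v\mid P).$$
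Given $P$ and $j>t$, the endpoint $v'_{r+1}$ is a function of $v_j'$. So $p$ also bounds $\mathbb P(v_j'=v\mid P)$ for all $j>t$ and all $v$.

Consider two paths started independently and uniformly at layer $t+1$. They first meet at any given layer with probability at most $2^{-m}$, so their endpoints coincide with probability at most $r2^{-m}$. This bounds $\mathbb E[p^2]$, and therefore
$$\mathbb E[p]\le\sqrt{r2^{-m}}\le\frac{\mu^r}2<\frac1{36\Lambda^9}=\frac\sigma{4\Lambda}.$$

The loss $\ell_r^{P'}$ differs from $\ell_t^P$ in two ways. First, the pointer at $(t,v_t)$ is replaced by one of conditional mean zero, which changes the expected objective at $w$ by $-\mu I$. Second, the pointers at $(j,v_j')$ for $t<j\le r$ become faint. Each cell in these layers is affected with conditional probability at most $p$, and $\sum_C|a_C(w)|\le\Lambda$. Hence
$$\mathbb E[F_{\ell_r^{P'}}(w)]\le V_t-\mu I+\sigma/4 .$$

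On the other hand, $P'$ is good with probability at least $1/2$, and $v'_{r+1}\in\mathcal V(w)$ with probability at most $3\Lambda^3\mathbb E[p]\le1/12$. By (C.3),
$$\mathbb E[F_{\ell_r^{P'}}(w)]\ge V_r+5\sigma/12 .$$
Combining the last two displays,
$$-\mu I\ge V_r-V_t+\sigma/6. \tag{C.5}$$

*Step 4: geometric growth.* Let $K_t=V_r-V_t+\sigma/6$. By (C.4) and (C.5),
$$K_{t-1}\ge K_t-(1-\mu)I\ge K_t/\mu .$$
As $K_r=\sigma/6$, we get $K_0\ge\mu^{-r}\sigma/6$. However, $\ell_r^P$ and $\ell_0^P$ differ by at most $1/4$ on each subset, so $K_0\le\Lambda/4+\sigma/6\le\Lambda/3$. It follows that $\mu^{-r}\le2\Lambda/\sigma=18\Lambda^9$, a contradiction. $\square$

## D Proofs of Section 6

*Proof of Lemma 6.1.* Given the sampled subsets, $\mathbb E[X]=\ell(C)$, $\mathbb E[X_1]=\ell(C')$ and $\mathbb E[(X_1-b)(X_2-b)]=(\ell(C')-b)^2$. Outcomes of probability zero have zero gradient, so
$$\mathbb E[\tilde\nabla]=\sum_C\ell(C)\nabla D_w(C)+\beta\sum_{C,j}\Big[(\ell(C)-b_j)^2\nabla R_w(C,j)-2R_w(C,j)(\ell(C)-b_j)\nabla b_j\Big].$$
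This equals $\nabla F(w)$. The three terms of $\tilde\nabla$ have root mean square at most $\Lambda$, $\Lambda$ and $2\Lambda$, and Minkowski's inequality gives the bound. $\square$

## E Proofs of Section 7

*Proof of Theorem 7.1.* We follow the Moreau envelope argument of Davis and Drusvyatskiy (2019). For $w\in\mathcal X$, let
$$\varphi(w)=\min_{v\in\mathcal X}\{F(v)+\Lambda\|v-w\|^2\}\in[0,2].$$
Denote the minimizer by $\hat w$, and write $\Delta(w)=\Delta_{1/(2\Lambda)}(w)=4\Lambda^2\|w-\hat w\|^2$. The minimized function is $\Lambda$-strongly convex, so $F(w)\ge F(\hat w)+\frac32\Lambda\|w-\hat w\|^2$. Together with smoothness, this gives
$$\langle\nabla F(w),\hat w-w\rangle\le-\Lambda\|w-\hat w\|^2 .$$

Projections are nonexpansive. By Lemma 6.1,
$$\mathbb E[\varphi(w_{t+1})\mid w_t]\le F(\hat w_t)+\Lambda\,\mathbb E\big[\|w_t-T^{-1/2}\tilde\nabla_t-\hat w_t\|^2\mid w_t\big]\le\varphi(w_t)-\frac{\Delta(w_t)}{2\sqrt T}+\frac{16\Lambda^3}T .$$
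Summing over $t$ yields $\mathbb E[\Delta(w_{t^*})]\le36\Lambda^3/\sqrt T$. Lemma 6.1 also gives $\|\nabla F\|\le4\Lambda$, so Lemma 2.1 and Markov's inequality imply
$$\mathbb P\big(\operatorname{Gap}_F(w_{t^*})>1/\Lambda\big)\le16\Lambda^4\,\mathbb E[\Delta(w_{t^*})]\le576\Lambda^7/\sqrt T .$$
Outside this event $f^D(w_{t^*})\le\operatorname{val}(\ell)$, and on it $f^D(w_{t^*})\le1$. $\square$

*Proof of Theorem 7.2.* For part 1, draw the internal randomness of the algorithm, together with independent uniform numbers $\theta_1,\dots,\theta_Q\in[0,1]$. Answer the $j$th evaluation, of a subset $C$, by $\mathbf 1_{\{\ell(C)>\theta_j\}}$. This reproduces the law of noisy evaluations. It also defines a random test algorithm $\mathcal A$ whose distribution does not depend on $\ell$.

For a fixed loss, the subset tested at level $j$ is independent of $\theta_j$. With $\tau=\varepsilon/(2Q)$, the algorithm therefore has margin $\tau$ except with probability at most $2Q\tau=\varepsilon$. Apply Theorem 5.2 to $\mathcal A$. When the margin holds, $\operatorname{val}(\ell)\le\ell(\mathcal A(\ell))+2\varepsilon$, and otherwise $\operatorname{val}(\ell)\le1$. Taking expectations proves part 1.

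For part 2, draw the formulation and apply Theorem 7.1 with $T=\lceil(576\Lambda^7/\varepsilon)^2\rceil$. $\square$
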